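# How weak can the residual be? Minimal certificates for Doob's guidance and the price of a wrong output law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doob's $h$-function can be estimated by least squares with a penalty on the residual of its harmonicity equation. Measuring that residual in $H^{-1}$ instead of $L^2$ lowers the approximation error. We ask how far the norm can be weakened before the objective stops controlling the law that is sampled. For compactly supported data in dimension $d\ge2$ and weights bounded from both sides, we classify the spectral norms that work. The $H^{-1}$ norm is the weakest certificate for the stochastic sampler, and the $L^2$ norm is the weakest certificate for the deterministic one. If either is damped by a factor tending to zero at high frequencies, however slowly, then every probability law is a limit of outputs along which the objective tends to zero. For the deterministic sampler we also compute the least relative $L^2$ residual with which a consistent sequence of estimates can output a prescribed law. It equals $4\bar\ell^{-1}\int\arccos^2\sqrt{f\wedge1}\,d\bar\rho$, where $\bar\ell$ is the running time, $\bar\rho$ is the correct output, and $f$ is the density with respect to $\bar\rho$ of the absolutely continuous part of the prescribed law.

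## 1 Introduction

A score-based diffusion model (Song et al., 2021) is built on the Ornstein–Uhlenbeck process $dX_\tau=-X_\tau\,d\tau+\sqrt2\,d\mathsf B_\tau$ with $X_0\sim p_0$, run up to a time $T$. Let $\rho_t$ be the density of $X_{T-t}$ and $s=\nabla\log\rho_t$ its score. Inference-time alignment steers the model towards a tilted law $q_0\propto w\,p_0$ by means of Doob's function, which satisfies
$$h^*(t,x)=\mathbb E[w(X_0)\mid X_{T-t}=x],\qquad \mathcal Mh^*:=\partial_th^*+(x+2s)\cdot\nabla h^*+\Delta h^*=0. \tag{1.1}$$
Given an approximation $h$ of $h^*$, one runs either the stochastic or the deterministic sampler,
$$dY_t=\big(Y_t+2(s+\nabla\log h)(t,Y_t)\big)dt+\sqrt2\,d\mathsf B_t, \tag{1.2}$$
$$\dot Y_t=Y_t+(s+\nabla\log h)(t,Y_t). \tag{1.3}$$
The second is the continuous-time form of DDIM. When $h=h^*$, both follow the marginals of the tilted model.

Suchkov (2026) estimates $h^*$ by regression with a penalty on $\mathcal Mh$. The central step there is to measure $\mathcal Mh$ in $H^{-1}(\rho_t)$ instead of $L^2(\rho_t)$. At resolution $N$ and smoothness $\beta$, this improves the approximation floor from $N^{-2(\beta-2)}$ to $N^{-2(\beta-1)}$, and the objective still controls the sampler (1.2).

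Every norm of $\mathcal Mh$ vanishes at $h^*$, and a weaker norm is easier to make small. It is therefore natural to ask where the weakening must stop. The answer may depend on the sampler. This matters because the guarantee of that paper concerns (1.2), while its image experiments discretize (1.3).

Examining the guidance error $\nabla\log h-\nabla\log h^*$ does not settle the question. A large oscillating error can average out, and an error confined to a set of tiny probability can carry all the particles with it. We therefore study the output law directly.

**Contribution.**

- Our main result is an exact formula for the least strong residual with which estimates converging to $h^*$ can make (1.3) output a given law (Theorem 4.1). This price is finite for every law and does not depend on how far the misplaced mass travels. The weak residual of the optimal estimates tends to zero.
- We show that (1.2) can be brought close to any law with bounded weak residual and vanishing value error, while $h/h^*$ stays uniformly close to one (Theorem 4.2).
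- We deduce which spectral norms certify each sampler (Theorem 4.3). In neither case can even an iterated logarithm be spared. The results hold for each reference law and weight satisfying the assumptions of Section 2.

### Related work

**Guidance estimation.** Chang et al. (2026) control the guidance through a gradient penalty. Sahu et al. (2026) show that cross-entropy controls it under smoothness conditions and fails to do so without them. The sufficiency of the weak residual for (1.2), and the energy argument behind it, are due to Suchkov (2026). These works bound the sampling error through the guidance error, and do not determine which penalties are necessary.

**Stability of samplers.** Deveney et al. (2023) bound the gap between the two samplers by a strong Fokker–Planck residual. A small score error alone does not control the deterministic sampler in total variation (Li et al., 2024). See Zhou (2026) for failures in Wasserstein distance, and Cont (2026) for stability under compression bounds. Khelifa et al. (2026) bound the sampling error by the gradient part of the score error. Our counterexamples are gradients, and they also control a residual containing second derivatives and the time derivative.

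**Geometry of diffeomorphism groups.** The idea of squeezing mass into a small set and then moving that set cheaply comes from the study of vanishing geodesic distance (Michor and Mumford, 2005). Jerrard and Maor (2019) use it to prove that the right-invariant $H^r$ distance vanishes in dimension $d\ge2$ exactly when $r<1$. This is the analogue of Theorem 4.3(b) for power scales and unconstrained vector fields. Contractions of bounded cost appear in Bauer and Maor (2021). The isometry between the $\dot H^1$ metric and a sphere of square-root densities is due to Lenells (2007) and Khesin et al. (2013). We use all of these ideas. Theorem 4.1 concerns the critical order, where the distance does not vanish, and to our knowledge its formula is new.

**Ratchets.** A travelling periodic potential gives a diffusing particle a mean drift (Jansons and Lythe, 1998; Reimann, 2002). We use this effect to build confining walls from potentials of small height.

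## 2 Setup

**Assumptions.** The following two hypotheses are in force throughout.

**Assumption 1 (Weight).** $w$ is measurable and $0<w_-\le w\le w_+<\infty$.

**Assumption 2 (Support).** $p_0$ is supported in $[-1,1]^d$.

**Window and target.** Fix $I=[t_0,t_1]\subset(0,T)$ with $t_1-t_0\le1$, and an output time $\bar t\in(t_0,t_1)$. Put
$$\bar\ell=\bar t-t_0,\qquad Z=\int w\,dp_0,\qquad g^*=\nabla\log h^*,\qquad \rho_t^*=h^*\rho_t/Z,\qquad \bar\rho=\rho^*_{\bar t}.$$
Both $\rho_t$ and $\rho_t^*$ are Gaussian convolutions of compactly supported laws. On $I\times\mathbb R^d$ they are smooth, positive and bounded, with Gaussian tails. The spatial derivatives of their logarithms of order at least two are bounded, being given by posterior cumulants. The guidance $g^*$ is bounded, and $w_-\le h^*\le w_+$.

Call $h\in C^{1,2}(I\times\mathbb R^d)$ *admissible* if $w_-/2\le h\le2w_+$, the derivatives $\nabla h,\nabla^2h$ are bounded, and $\partial_th$ grows at most linearly. The derivative bounds may depend on $h$. Both samplers start at $t_0$ from $\rho^*_{t_0}$. Their laws at $\bar t$ are denoted by $\hat\rho^{\rm sde}[h]$ and $\hat\rho^{\rm ode}[h]$. We write $\mathsf d$ for the bounded Lipschitz distance between finite measures, which metrizes weak convergence.

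**Residual norms.** Let $\|\cdot\|_{\rho_t}$ be the norm of $L^2(\rho_t)$. Let $L_t=\Delta+s\cdot\nabla$ be the self-adjoint operator of the Dirichlet form on $H^1(\rho_t)$, and put $\mathsf A_t=(1-L_t)^{1/2}$.

A *gauge* is a bounded continuous function $\mathsf m:[1,\infty)\to(0,\infty)$ such that $\mathsf m(\lambda)$ and $\lambda\mathsf m(\lambda)$ have limits in $[0,\infty]$ as $\lambda\to\infty$. Define
$$\mathcal D(h)=\int_I\|h-h^*\|_{\rho_t}^2dt,\qquad \mathcal P_{\mathsf m}(h)=\int_I\|\mathsf m(\mathsf A_t)\mathcal Mh\|_{\rho_t}^2dt .$$
For $\mathsf m(\lambda)=\lambda^{-\theta}$ we write $\mathcal P_\theta$. Up to the normalization of time, $\mathcal P_0$ and $\mathcal P_1$ are the strong and weak penalties of Suchkov (2026). The exact formula is simplest for the relative strong residual
$$\mathcal S(h)=\frac1Z\int_I\int\frac{(\mathcal Mh)^2}{h}\,\rho_t\,dx\,dt ,$$
which lies between $\mathcal P_0/(2w_+Z)$ and $2\mathcal P_0/(w_-Z)$.

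**Definition 2.1 (Certificate).** A gauge *certifies* a sampler if, for admissible $h_k$, the convergence $\mathcal D(h_k)+\mathcal P_{\mathsf m}(h_k)\to0$ implies that the outputs converge weakly to $\bar\rho$.

**Definition 2.2 (Price).** For a probability law $P$ on $\mathbb R^d$,
$$\mathfrak C(P)=\inf\Big\{\liminf_k\mathcal S(h_k):\ h_k\text{ admissible},\ \mathcal D(h_k)\to0,\ \hat\rho^{\rm ode}[h_k]\to P\text{ weakly}\Big\}.$$

## 3 From residual to sampling error

We first record the sufficient conditions. They are proved in Appendix A.

**Proposition 3.1 (Energy bounds).** *Let $h$ be admissible and $\varphi=h-h^*$. Then*
$$\int_I(t_1-t)\|\nabla\varphi\|_{\rho_t}^2dt\le2\mathcal D(h)+\mathcal P_1(h), \tag{3.1}$$
*and for every $t\in[t_0,\bar t]$,*
$$\|\varphi\|_{\rho_t}^2+2\int_t^{\bar t}\|\nabla\varphi\|_{\rho_u}^2du\le e(h):=\frac{\mathcal D(h)}{t_1-\bar t}+2\sqrt{\mathcal D(h)\mathcal P_0(h)}. \tag{3.2}$$

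**Proposition 3.2 (Two certificates).** *There is a constant $C$ such that for every admissible $h$,*
$$\mathrm{KL}(\bar\rho\,\|\,\hat\rho^{\rm sde}[h])\le C\big(\mathcal D(h)+\mathcal P_1(h)\big),$$
$$\big\|\sqrt{\hat\rho^{\rm ode}[h]}-\sqrt{\bar\rho}\big\|_{L^2(dx)}\le\tfrac12\sqrt{\bar\ell\,\mathcal S(h)}+2w_-^{-1}\sqrt{e(h)}.$$

By (3.2), a bounded strong residual together with a vanishing value error already forces the guidance error to vanish in $L^2$ on $[t_0,\bar t]$. The next theorem shows that the deterministic output can nevertheless be anything.

## 4 Main results

**Theorem 4.1 (Price of an output law).** *Let $d\ge2$. Let $P$ be a probability law on $\mathbb R^d$, and let $f$ be the density with respect to $\bar\rho$ of its absolutely continuous part. Then*
$$\mathfrak C(P)=\frac4{\bar\ell}\int\arccos^2\sqrt{f\wedge1}\;d\bar\rho. \tag{4.1}$$
*The infimum is attained along a sequence with $h_k\to h^*$ uniformly and $\mathcal P_1(h_k)\to0$.*

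Since $\int(1-f)_+d\bar\rho=\mathrm{TV}(P,\bar\rho)$, formula (4.1) gives
$$4\,\mathrm{TV}(P,\bar\rho)\le\bar\ell\,\mathfrak C(P)\le\pi^2\,\mathrm{TV}(P,\bar\rho).$$
Thus a residual budget of $\pi^2/\bar\ell$ suffices for every law. For a smaller budget $S$, Jensen's inequality for the concave function $u\mapsto\sin^2\sqrt u$ on $[0,\pi^2/4]$ gives
$$\max\{\mathrm{TV}(P,\bar\rho):\mathfrak C(P)\le S\}=\sin^2\big(\tfrac12\sqrt{\bar\ell S}\big).$$
The maximum is attained by $(1-p)\bar\rho+p\delta_z$, with $p$ equal to the right-hand side and $z$ arbitrary.

**Theorem 4.2 (Steering the stochastic sampler).** *Let $d\ge2$, let $P$ be a probability law and let $\varepsilon\in(0,1/2)$. There are admissible $h_k$ with $|h_k/h^*-1|\le\varepsilon$ such that*
$$\sup_k\mathcal P_1(h_k)<\infty,\qquad \mathcal D(h_k)+\mathcal P_2(h_k)\to0,\qquad \mathsf d(\hat\rho^{\rm sde}[h_k],P)\le\varepsilon .$$

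**Proof sketch.** Complete proofs of both theorems are in Appendices B–E.

Step 1 (lower bound). The deterministic flow acts unitarily on square-root densities, with the strong residual as a source term. Losing a fraction $\sin^2\vartheta$ of the mass of a small region requires a rotation through the angle $\vartheta$.

Step 2 (lamination). A fine one-dimensional oscillation performs this rotation at the optimal cost. It packs the mass to be removed into thin slabs.

Step 3 (relocation). The contents of the slabs are collapsed to points, at a cost proportional to their volume. Points can then be moved at negligible cost, because $d\ge2$.

Step 4 (noise). Under (1.2), collapsed mass would diffuse away. We enclose it in spherical ratchet walls that shrink and then move. The costs of successive halvings of the radius are summable.

**Theorem 4.3 (Minimal certificates).** *Let $d\ge2$ and let $\mathsf m$ be a gauge.*

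*(a) $\mathsf m$ certifies the stochastic sampler if and only if $\lim_{\lambda\to\infty}\lambda\,\mathsf m(\lambda)>0$.*

*(b) $\mathsf m$ certifies the deterministic sampler if and only if $\lim_{\lambda\to\infty}\mathsf m(\lambda)>0$.*

*When the condition holds, the outputs converge in total variation. When it fails, for every law $P$ there are admissible $h_k\to h^*$ uniformly, with $\mathcal D(h_k)+\mathcal P_{\mathsf m}(h_k)\to0$, whose outputs converge weakly to $P$.*

*Proof.* The two conditions imply $\mathcal P_1\le C\mathcal P_{\mathsf m}$ and $\mathcal P_0\le C\mathcal P_{\mathsf m}$ respectively, so Proposition 3.2 gives sufficiency.

If $\mathsf m\to0$, the spectral theorem gives $\mathcal P_{\mathsf m}\le\delta\mathcal P_0+C_\delta\mathcal P_1$ for every $\delta>0$. Hence $\mathcal P_{\mathsf m}\to0$ along the sequence of Theorem 4.1.

If $\lambda\mathsf m(\lambda)\to0$, then likewise $\mathcal P_{\mathsf m}\le\delta\mathcal P_1+C_\delta\mathcal P_2$. Hence $\mathcal P_{\mathsf m}\to0$ along each sequence of Theorem 4.2. Take a diagonal sequence with $\varepsilon\to0$. $\square$

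## 5 Discussion and limitations

**Objectives and trial classes.** The theorems describe what the value of an objective guarantees. They do not assert that a particular network or optimizer produces the bad estimates. For the deterministic sampler, a uniform bound on the guidance is no remedy (Remark D.2). For the stochastic sampler our examples have growing gradients, so Theorem 4.3(a) makes no necessity claim for classes with a fixed gradient bound, such as that of Suchkov (2026).

**Dimension one.** The hypothesis $d\ge2$ cannot be dropped from Theorem 4.1. On the line, $\mathfrak C(P)=\infty$ for every $P\ne\bar\rho$ (Remark B.1). We have not classified the gauges in that case.

**What remains.** We do not know a closed form for the stochastic price. We also work in continuous time with the exact score, and do not study how the constructions interact with a fixed step size.

## A The energy identity and the two certificates

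Constants may depend on $d,p_0,w,T,I$ and $\bar t$ without mention. Put $D_t=\partial_t+(x+s)\cdot\nabla$. Then $\mathcal M=D_t+L_t$, and the Fokker–Planck equation reads $\partial_t\rho_t+\operatorname{div}((x+s)\rho_t)=0$. Gaussian tails justify the integrations by parts below.

*Proof of Proposition 3.1.* Since $\mathcal M\varphi=\mathcal Mh$,
$$\frac d{dt}\|\varphi\|_{\rho_t}^2=2\langle\varphi,D_t\varphi\rangle_{\rho_t}=2\langle\varphi,\mathcal Mh\rangle_{\rho_t}+2\|\nabla\varphi\|_{\rho_t}^2 .$$
For (3.1), multiply by $t_1-t\le1$, integrate over $I$, and use
$$2|\langle\varphi,\mathcal Mh\rangle_{\rho_t}|\le\|\varphi\|^2_{\rho_t}+\|\nabla\varphi\|^2_{\rho_t}+\|\mathsf A_t^{-1}\mathcal Mh\|^2_{\rho_t}.$$
For (3.2), integrate from $t$ to $u$, bound the cross term by $2\sqrt{\mathcal D\mathcal P_0}$, and average over $u\in[\bar t,t_1]$. $\square$

*Proof of Proposition 3.2.* We have
$$\nabla\log h-g^*=(\nabla\varphi-\varphi g^*)/h. \tag{A.1}$$
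By Girsanov's theorem, the divergence is at most $\int_{t_0}^{\bar t}\|\nabla\log h-g^*\|^2_{\rho_t^*}dt$. So (3.1) gives the first bound.

For the second, let $V=x+s+\nabla\log h$, and let $\Phi_t$ be its flow from time $t_0$. Put $\tilde\rho_t=h\rho_t/Z$ and $R=\mathcal Mh/h$. Then
$$\partial_t\tilde\rho_t+\operatorname{div}(\tilde\rho_tV)=R\tilde\rho_t,\qquad \mathcal S(h)=\int_I\int R^2\tilde\rho_t\,dx\,dt .$$
The operator $\mathsf U_tG=(G\circ\Phi_t)\sqrt{\det D\Phi_t}$ is unitary on $L^2(dx)$, and $\mathsf U_{\bar t}\sqrt{\hat\rho^{\rm ode}[h]}=\sqrt{\rho^*_{t_0}}$. For a $C^1$ function $\eta_t$, Liouville's formula gives
$$\frac d{dt}\mathsf U_t\big(\eta_t\sqrt{\tilde\rho_t}\big)=\mathsf U_t\Big(\big[\tfrac12R\eta_t+(\partial_t+V\cdot\nabla)\eta_t\big]\sqrt{\tilde\rho_t}\Big). \tag{A.2}$$
Taking $\eta\equiv1$ yields $\|\mathsf U_{\bar t}\sqrt{\tilde\rho_{\bar t}}-\sqrt{\tilde\rho_{t_0}}\|_2\le\frac12\sqrt{\bar\ell\mathcal S(h)}$. By (3.2), for $t\le\bar t$,
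$$\big\|\sqrt{\tilde\rho_t}-\sqrt{\rho_t^*}\big\|_2\le w_-^{-1}\|\varphi\|_{\rho_t}\le w_-^{-1}\sqrt{e(h)}. \tag{A.3}$$
The triangle inequality finishes the proof. $\square$

## B The lower bound on the price

Let $\Psi_t$ be the flow of $x+s+g^*$, normalized by $\Psi_{\bar t}=\mathrm{id}$. It carries $\bar\rho$ to $\rho_t^*$. The spatial derivatives of $\Psi_t$ and $\Psi_t^{-1}$ are bounded. Put $\Lambda(u)=\arccos^2\sqrt{u\wedge1}$, which is bounded, continuous and nonincreasing.

*Proof of "$\ge$" in (4.1).* Let $h_k$ be as in Definition 2.2. Passing to a subsequence, we may assume that $\mathcal S(h_k)$ has a finite limit. Then $e(h_k)\to0$. We use the notation of Appendix A and suppress the index $k$.

Step 1 (one region). Take a nonzero $\eta\in C_c^\infty(\mathbb R^d)$ with $0\le\eta\le1$, and put
$$\eta_t=\eta\circ\Psi_t^{-1},\qquad M=\int\eta^2d\bar\rho,\qquad F_t=\mathsf U_t(\eta_t\sqrt{\tilde\rho_t}).$$
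By (A.3), $\|F_t\|_2^2\to M$ uniformly on $[t_0,\bar t]$. Moreover,
$$(\partial_t+V\cdot\nabla)\eta_t=(\nabla\log h-g^*)\cdot\nabla\eta_t .$$
By (A.1) and (3.2), the contribution of this term to (A.2) tends to zero in $L^2([t_0,\bar t]\times\mathbb R^d)$.

The angle $\Theta_k$ between $F_{t_0}$ and $F_{\bar t}$ is at most the length of the curve $F_t/\|F_t\|_2$, and hence at most $\int_{t_0}^{\bar t}\|\dot F_t\|_2/\|F_t\|_2\,dt$. Cauchy–Schwarz gives
$$M\Theta_k^2\le\frac{\bar\ell}4\int_{t_0}^{\bar t}\int\eta_t^2R^2\tilde\rho_t\,dx\,dt+o(1). \tag{B.1}$$

On the other hand, $0\le F_{t_0}\le\sqrt{\tilde\rho_{t_0}}$. Writing $\hat\rho=\hat\rho^{\rm ode}[h_k]$, we obtain from (A.3) and unitarity
$$\langle F_{t_0},F_{\bar t}\rangle\le\int\eta\sqrt{\bar\rho\,\hat\rho}\,dx+o(1)\le\sqrt{M\,\hat\rho(\operatorname{supp}\eta)}+o(1).$$
The portmanteau theorem therefore gives
$$\liminf_k\Theta_k^2\ge\Lambda\big(P(\operatorname{supp}\eta)/M\big). \tag{B.2}$$

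Step 2 (summation). Partition $\mathbb R^d$ into half-open dyadic cubes $U$ of a fixed size. For finitely many of them choose $\eta$ supported in the interior, and add the inequalities (B.1)–(B.2). Let each $\eta$ increase to the indicator of the interior, and then exhaust the cubes. We get
$$\lim_k\mathcal S(h_k)\ge\frac4{\bar\ell}\sum_U\bar\rho(U)\,\Lambda\Big(\frac{P(U)}{\bar\rho(U)}\Big).$$
As the mesh shrinks, the ratios converge to $f$ almost everywhere, by the martingale differentiation theorem. Bounded convergence completes the proof. $\square$

**Remark B.1 (The line).** Let $d=1$, $\mathcal D(h_k)\to0$ and $\sup_k\mathcal S(h_k)<\infty$. By (3.2) with output times approaching $t_1$, both $\varphi_k$ and $\partial_x\varphi_k$ tend to zero in $L^2_{\rm loc}([t_0,t_1)\times\mathbb R)$. For a smooth cutoff $\chi$ compactly supported in that set, $(\partial_t+\partial_x^2)(\chi\varphi_k)$ is bounded in $L^2$. By the $L^2$ estimate for the heat equation, so is $\partial_x^2(\chi\varphi_k)$.

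The inequality $\|u\|_\infty^2\le\|u\|_2\|u'\|_2$ and (A.1) now show that the guidance error tends to zero in $L^1([t_0,\bar t];L^\infty_{\rm loc})$. By Grönwall's lemma every trajectory converges, so the outputs converge to $\bar\rho$.

## C Dividing mass into parcels

Both constructions use the following elementary lemma.

**Lemma C.1 (Parcels).** *Let $d\ge2$ and $\varepsilon\in(0,1)$. There is $\delta=\delta(d,\varepsilon)>0$ with the following property. Let $U$ be bounded and open, $\mu$ a probability law with a density, and $P'$ a probability law. For every sufficiently small $a$ there are finitely many balls $B_j=B(c_j,a_j)$ and points $z_j$ such that:*

*(i) $\delta a\le a_j\le a$, and the balls $B(c_j,(1+\delta)a_j)$ are disjoint and contained in $U$;*

*(ii) $\mu(U\setminus\bigcup_jB_j)\le\varepsilon$ and $\mathsf d\big(\sum_j\mu(B_j)\delta_{z_j},\,\mu(U)P'\big)\le2\varepsilon$;*

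*(iii) for each $u\in[0,1]$, the points $\gamma_j(u)=c_j+u(z_j-c_j)$ are distinct and lie in a ball independent of $a$.*

*Proof.* By Vitali's theorem, the open unit cube contains finitely many disjoint closed balls of total volume at least $1-\varepsilon/2$. Choose $\delta$ smaller than their radii, and so small that their $(1+\delta)$-dilates remain disjoint and inside the cube. Place a scaled copy of this pattern in every cube of the grid $a\mathbb Z^d$ that is contained in $U$. This gives (i).

As $a\to0$, periodic averaging gives the first part of (ii), and also $\max_j\mu(B_j)\to0$. Fix a finitely supported law within $\varepsilon/2$ of $P'$, and distribute the balls among its atoms in proportion to their weights. For small $a$ this gives the second part of (ii), with strict inequality.

Two points $\gamma_i(u),\gamma_j(u)$ can coincide only if $z_i-z_j$ is a multiple of $c_i-c_j$. Since $d\ge2$, an arbitrarily small generic perturbation of the $z_j$ excludes this. $\square$

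## D Attaining the price

**Labels.** Describe a particle by its label $y=\Psi_t^{-1}(x)$. The initial label has law $\bar\rho$, and the label at time $\bar t$ is the output. Let $\phi(t,y)$ be smooth and compactly supported, and put $h=h^*\exp\phi(t,\Psi_t^{-1}x)$. Then (1.3) becomes
$$\dot y=\mathsf G(t,y)\nabla\phi(t,y),\qquad \mathsf G=(D\Psi_t^\top D\Psi_t)^{-1}, \tag{D.1}$$
where $c_0\,\mathrm{Id}\preceq\mathsf G\preceq c_0^{-1}\mathrm{Id}$ for some $c_0>0$.

Since $\mathcal M(h^*u)=h^*(\mathcal Mu+2g^*\cdot\nabla u)$, a change of variables gives
$$\frac{\mathcal Mh}{h^*}=\partial_te^\phi+\bar\rho^{-1}\operatorname{div}(\bar\rho\,\mathsf G\nabla e^\phi). \tag{D.2}$$
Define
$$[\phi]=\|\phi\|_\infty+\big\||\partial_t\phi|+|\nabla\phi|\big\|_{L^4(dt\,dy)},\qquad \mathcal S_0(\phi)=\int_I\int\big(\operatorname{tr}\mathsf G\nabla^2\phi\big)^2d\bar\rho\,dt .$$
If $[\phi]\le\log2$, then $h$ is admissible and
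$$\sqrt{\mathcal S(h)}\le e^{[\phi]/2}\big(\sqrt{\mathcal S_0(\phi)}+C[\phi]\big),\qquad \mathcal D(h)+\mathcal P_1(h)\le C[\phi]^2. \tag{D.3}$$
For the first bound, expand (D.2) and apply Hölder's inequality. The coefficient $\bar\rho^{-1}\operatorname{div}(\bar\rho\mathsf G)$ grows at most linearly, and $\bar\rho$ is bounded. For the second, pair (D.2) with a test function and integrate by parts once.

**Lemma D.1 (Relocation).** *Let $J\subset[t_0,\bar t]$ be an open interval and $\varepsilon\in(0,1)$. There is $C_{\varepsilon,J}$ such that, for all $U,\mu,P'$ as in Lemma C.1, there is $\phi\in C_c^\infty(J\times\mathbb R^d)$ with $[\phi]$ as small as we please, with*
$$\mathcal S_0(\phi)\le C_{\varepsilon,J}|U|+\varepsilon,$$
*and whose flow (D.1) across $J$ carries $\mu$ to a law within $8\varepsilon$ of $\mu|_{U^c}+\mu(U)P'$. Here $|U|$ is Lebesgue measure.*

*Proof.* Take the parcels of Lemma C.1 with $a$ small. We collapse them during the first half of $J$ and move them during the second. The second half is designed first.

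Step 1 (moving points). Let $\chi\in C_c^\infty(\mathbb R^d)$ equal one near the origin. The vector fields $y\,\chi(2^iy)$, $i\ge0$, are bounded in $H^2(\mathbb R^d)$ because $d\ge2$, and they converge weakly to zero. By Mazur's lemma, some convex combination $F$ of them has arbitrarily small support and arbitrarily small $H^2$ norm. It satisfies $DF(0)=\mathrm{Id}$ and $|DF|\le C$.

Reparametrize all the $\gamma_j$ over the second half of $J$ by one smooth function that is constant near both ends. Set
$$\phi=\sum_j\xi_j(t)\cdot F(y-\gamma_j(t)),\qquad \xi_j=\mathsf G(t,\gamma_j)^{-1}\dot\gamma_j .$$
If the support of $F$ is small, the summands have disjoint supports by (iii), and each $\gamma_j$ solves (D.1).

Choose $F$ so that $[\phi]$ is small, $\mathcal S_0(\phi)\le\varepsilon$, and the set swept by the support of $\phi$ has $\mu$-measure at most $\varepsilon$. The last requirement can be met because segments are Lebesgue null. By continuity of the flow, there is $r_*\in(0,1)$ such that every point of $B(c_j,r_*a_j)$ ends within $\varepsilon$ of $z_j$.

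Step 2 (collapsing balls). On the first half of $J$, let $r(t)$ decrease smoothly from $1$ to $r_*$ and be constant near both ends. We can take $|\dot r|+|\ddot r|\le C_J$, independently of $r_*$. Let $E\in C_c^\infty(B(0,1+\delta))$ equal $|z|^2/2$ near the closed unit ball, and set
$$\phi=c_0^{-1}\,r\dot r\sum_ja_j^2\,E\Big(\frac{y-c_j}{a_jr}\Big).$$
In $B(c_j,a_jr)$ we have $\nabla\phi=c_0^{-1}(\dot r/r)(y-c_j)$. Since $\dot r\le0$, equation (D.1) makes $|y-c_j|/r$ nonincreasing there. Thus $B_j$ is carried into $B(c_j,r_*a_j)$, while labels outside $U$ stay fixed.

Uniformly in $r_*$, we have $|\phi|+|\partial_t\phi|+|\nabla\phi|\le C_{\varepsilon,J}\,a$, so $[\phi]$ is small when $a$ is. The Hessian is at most $C_\varepsilon|\dot r|/r$ and is supported on a set of volume at most $r^d|U|$. Since $d\ge2$,
$$\mathcal S_0(\phi)\le C_\varepsilon|U|\int\dot r^2r^{d-2}dt\le C_{\varepsilon,J}|U| .$$

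Now concatenate the two stages. Outside a set of $\mu$-measure at most $2\varepsilon$, a label either lies in $U^c$ and stays fixed, or lies in some $B_j$ and ends within $\varepsilon$ of $z_j$. Property (ii) gives the claim. $\square$

*Proof of "$\le$" in (4.1).* Put $\vartheta=\arccos\sqrt{f\wedge1}$. For some probability law $P'$,
$$P=\cos^2\vartheta\cdot\bar\rho+\Big(\int\sin^2\vartheta\,d\bar\rho\Big)P' .$$

Fix $\varepsilon<\bar\ell/2$, and let $t'=\bar t-\varepsilon$ and $J=(t',\bar t)$. Choose a finite sum $\vartheta_\varepsilon=\sum_i\vartheta_i\mathbf 1_{U_i}$ within $\varepsilon$ of $\vartheta$ in $L^1(\bar\rho)$. Here $\vartheta_i\in(0,\pi/2)$, and the $U_i$ are open cubes with disjoint closures. Take smooth cutoffs $0\le\chi_i\le1$ with disjoint compact supports, equal to one near $\overline{U_i}$, such that $\sum_i\int_{U_i^c}\chi_i^2d\bar\rho\le\varepsilon$. Finally, choose $\varepsilon'\in(0,\varepsilon]$ with
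$$C_{\varepsilon,J}\,\varepsilon'^2\sum_i|U_i|\le\varepsilon .$$

Step 1 (the motion within one period). Fix $i$ and put $p_i=\sin^2\vartheta_i$. In $L^2(0,1)$, the unit vector $\mathbf 1_{(p_i,1)}/\cos\vartheta_i$ makes the angle $\vartheta_i$ with the constant $1$. Choose a smooth, positive, 1-periodic unit vector within $\varepsilon'$ of it.

Join $1$ to this vector by a great-circle arc $\mathsf f_t$, $t\in[t_0,t']$. The arc consists of smooth positive functions. We parametrize it smoothly, constant near both ends, so that
$$\int_{t_0}^{t'}\|\dot{\mathsf f}_t\|_2^2\,dt\le\vartheta_i^2/\bar\ell+C\varepsilon .$$
Define diffeomorphisms of $\mathbb R$ and their velocity by
$$\mathsf X^i_t(z)=\kappa(t)+\int_0^z\mathsf f_t^2,\qquad u^i_t=\dot{\mathsf X}^i_t\circ(\mathsf X^i_t)^{-1}.$$
The function $u_t^i$ is 1-periodic. Choose $\kappa$, with $\kappa(t_0)=0$, so that $u_t^i$ has mean zero. Then $\Pi_t^i(z)=\int_0^zu_t^i$ is periodic as well.

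We have $(\partial_zu_t^i)\circ\mathsf X_t^i=2\dot{\mathsf f}_t/\mathsf f_t$, and therefore
$$\int_{t_0}^{t'}\int_0^1(\partial_zu_t^i)^2dz\,dt=4\int_{t_0}^{t'}\|\dot{\mathsf f}_t\|_2^2\,dt\le\frac{4\vartheta_i^2}{\bar\ell}+C\varepsilon. \tag{D.4}$$
The interval $\Sigma_i=\mathsf X^i_{t'}((0,p_i))$ has length $\int_0^{p_i}\mathsf f_{t'}^2\le\varepsilon'^2$.

Step 2 (lamination). On $[t_0,t']$ put
$$\phi_a(t,y)=a^2\sum_i\frac{\chi_i(y)\,\Pi_t^i(y_1/a)}{\mathsf G_{11}(t,y)},$$
and let $a\to0$ with everything else fixed. Then $[\phi_a]=O(a)$ and
$$\operatorname{tr}\mathsf G\nabla^2\phi_a=\sum_i\chi_i(y)\,\partial_zu_t^i(y_1/a)+O(a).$$
Periodic averaging and (D.4) give
$$\limsup_{a\to0}\mathcal S_0(\phi_a)\le\frac4{\bar\ell}\int\vartheta^2d\bar\rho+C\varepsilon. \tag{D.5}$$

Labels move by $O(a)$. For a label starting in $U_i$, the variable $z=y_1/a$ satisfies $\dot z=u_t^i(z)+O(a)$. By Grönwall's lemma, $z(t')=\mathsf X_{t'}^i(z(t_0))+O(a)$.

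Let $\mu_a$ be the law of the label at time $t'$, and put
$$U^{(a)}=\bigcup_i\{y\in U_i:\ y_1/a\in\Sigma_i+\mathbb Z\}.$$
The pair $(y(t_0),\,z(t_0)\bmod1)$ converges in law to the product of $\bar\rho$ and the uniform law. Up to an event of vanishing probability, the label at $t'$ thus lies in $U^{(a)}$ exactly when $y(t_0)\in U_i$ and $z(t_0)\in(0,p_i)+\mathbb Z$ for some $i$. Consequently
$$\mu_a|_{(U^{(a)})^c}\to\cos^2\vartheta_\varepsilon\cdot\bar\rho\ \text{ weakly},\qquad \limsup_{a\to0}|U^{(a)}|\le\varepsilon'^2\sum_i|U_i| .$$

Step 3 (conclusion). Fix a small $a$, and follow $\phi_a$ by the potential of Lemma D.1 for $U^{(a)},\mu_a,P'$. By (D.5) and the choice of $\varepsilon'$, the resulting $\phi$ satisfies
$$[\phi]\le\varepsilon,\qquad \mathcal S_0(\phi)\le\frac4{\bar\ell}\int\vartheta^2d\bar\rho+C\varepsilon,\qquad \mathsf d(\hat\rho^{\rm ode}[h],P)\le C\varepsilon,$$
with $C$ independent of $\varepsilon$. Let $\varepsilon\to0$ and use (D.3). Together with Appendix B, this proves Theorem 4.1. $\square$

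**Remark D.2 (Uniformly accurate guidance).** Run the proof of Lemma D.1 with $J=(t_0,\bar t)$, $\mu=\bar\rho$, a ball $U$ of mass at least $1-\varepsilon$, and $z_j=c_j+\mathbf e$ for a fixed vector $\mathbf e\ne0$. For small $a$ we have $\sup|\nabla\phi|\le C|\mathbf e|$, with $C$ independent of $\varepsilon$. The output is within $C\varepsilon$ of the translate of $\bar\rho$ by $\mathbf e$.

Fix $\varepsilon$ so small that the output stays away from $\bar\rho$, and let $[\phi]\to0$ with $\mathcal S_0$ bounded. Since $\mathbf e$ may be arbitrarily short, a gauge tending to zero fails to certify (1.3) even under any fixed positive bound on $\sup|\nabla\log h-g^*|$.

## E Steering the stochastic sampler

We return to the original coordinates. Let $h=h^*(1+\zeta)$ with $\zeta=\Delta Q$, where $Q$ is smooth and supported in a fixed ball. With $b^*=x+2s+2g^*$,
$$\mathcal Mh=h^*\big(\Delta(\partial_tQ+\zeta)+b^*\cdot\nabla\zeta\big).$$
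Pairing with a test function $\psi$ and integrating by parts once or twice gives
$$\mathcal P_1(h)\le C\iint\big(|\nabla\partial_tQ|^2+|\nabla\zeta|^2\big)dx\,dt,\qquad \mathcal D(h)+\mathcal P_2(h)\le C\iint\big(|\partial_tQ|^2+\zeta^2\big)dx\,dt. \tag{E.1}$$
Here $C$ depends on the ball. For the second bound we used $\Delta\psi=L_t\psi-s\cdot\nabla\psi$, and the fact that the norms of $\psi$, $\nabla\psi$ and $L_t\psi$ are each at most $\|\mathsf A_t^2\psi\|_{\rho_t}$.

**Lemma E.1 (A shrinking wall).** *Fix $\varepsilon\in(0,1/2)$ and $R_0>0$. There are $K_0,C_1,C,c>0$ with the following property. Let $K\ge K_0$ and $0<a\le1$. Let $x_0,x_1\in B(0,R_0)$ satisfy $|x_1-x_0|\le a/32$, and let $J\subset I$ be an open interval of length $C_1a^2/K^2$. Put $r=a/K^2$ and $B^+=B(x_0,(1+4/K)a)$. Then there is $Q\in C_c^\infty(J\times B^+)$, with $\zeta=\Delta Q$, such that:*

*(i) $|\zeta|+|\partial_tQ|\le\varepsilon$ and $|\nabla\zeta|+|\nabla\partial_tQ|\le\varepsilon/r$;*

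*(ii) for any admissible $h$ equal to $h^*(1+\zeta)$ on $J\times B^+$, a solution of (1.2) that is in $B(x_0,a)$ at the start of $J$ is in $B(x_1,a/2)$ at its end, with probability at least $1-Ce^{-cK}$.*

*Proof.* Step 1 (the wave). For $\alpha\in(0,1/2]$ put
$$v=1-\sqrt{1-\alpha^2},\qquad \mathsf b(z)=\frac{v+\alpha\cos z+\alpha\sin z}{1+\alpha\cos z}=1-\frac{1-v}{1+\alpha\cos z}+\frac{\alpha\sin z}{1+\alpha\cos z}.$$
The mean of $(1+\alpha\cos z)^{-1}$ over a period is $(1-v)^{-1}$, so $\mathsf b$ has mean zero. Let $H$ be the periodic primitive of $\mathsf b$ for which $e^{H/2}$ has mean one. Let $N$ be the periodic function of mean zero with $1+N''=e^{H/2}$. The function $N$ and each of its derivatives are $O(\alpha)$.

Step 2 (the wall). Put $C_1=3/(2v)$ and $\tau_1=C_1K^2-2$. Use the coordinate $y=(x-x_0)/r$, and rescale time by $r^2$ so that $J$ becomes $\tau\in(-1,\tau_1+1)$. Define
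$$\mathsf c(\tau)=\frac{\tau}{\tau_1}\,\frac{x_1-x_0}{r},\qquad z=K^2+3K-|y-\mathsf c(\tau)| .$$
For large $K_0$ we have $|\dot{\mathsf c}|\le v/32$.

Take cutoffs $\omega\in C_c^\infty(-1,\tau_1+1)$ and $\chi\in C_c^\infty(-3,K+3)$, equal to one on $[0,\tau_1]$ and $[-2,K+2]$ respectively. Their derivatives up to order three can be bounded by an absolute constant. Set
$$Q=r^2\,\omega(\tau)\,\chi(z-v\tau/2)\,N(z-\tau).$$
On the support of $Q$ we have $|y-\mathsf c|\ge K^2/4$ and $|y|\le K^2+3K+4$. So $Q$ is smooth and supported in $J\times B^+$. The derivatives of $Q/r^2$ in $(\tau,y)$ up to order three are at most $C_d\alpha$. Choosing $\alpha$ small gives (i).

Step 3 (the drift inside the wall). In the new coordinates,
$$dy=\big(rb^*+2\nabla_y\log(1+\zeta)\big)d\tau+\sqrt2\,d\mathsf B .$$
Consider the region where both cutoffs equal one. There $\zeta=N''(z-\tau)+N'(z-\tau)\Delta_yz$. The quantities $\Delta_yz$, $\nabla_y\Delta_yz$ and $rb^*$ are all $O(K^{-2})$. Itô's formula therefore gives, in this region and for large $K_0$,
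$$dz=\big(\mathsf b(z-\tau)+\mathsf e\big)d\tau+\sqrt2\,d\mathsf B',\qquad |\mathsf e|\le v/32+CK^{-2}\le v/8,$$
with $\mathsf B'$ a scalar Brownian motion.

Put $W=z+\alpha\sin(z-\tau)-v\tau/2$. By the choice of $\mathsf b$ the oscillating terms cancel, and
$$dW=\Big(\frac v2+\big(1+\alpha\cos(z-\tau)\big)\mathsf e\Big)d\tau+\sqrt2\,\big(1+\alpha\cos(z-\tau)\big)d\mathsf B' .$$
This holds whenever $0\le\tau\le\tau_1$ and $0\le W\le K+1$. The drift lies in $[v/4,1]$.

Step 4 (crossing is unlikely). During each of the intervals $[-1,0]$ and $[\tau_1,\tau_1+1]$, the drift in $B^+$ is bounded independently of $K$. A particle at distance more than $K$ from the boundary of $B^+$ therefore moves by more than $K$ with probability at most $Ce^{-cK^2}$. Outside such an event, $z(0)\ge2K$, and so $W(0)\ge K+1$.

Let $\mathsf F(u)=e^{-vu/16}\chi_1(u-K)$, where $\chi_1\ge0$ is smooth, equals one on $(-\infty,0]$ and vanishes on $[1,\infty)$. By Step 3, the drift of $\mathsf F(W)$ is nonpositive for $W\in[0,K]$ and at most $Ce^{-vK/16}$ for $W\in[K,K+1]$. It vanishes for larger $W$, a range that contains the singular point $y=\mathsf c$. Since $\mathsf F(W(0))=0$ and $\mathsf F(0)=1$, optional stopping gives
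$$\mathbb P(W\text{ reaches }0\text{ by time }\tau_1)\le C\tau_1e^{-vK/16}.$$

As long as $W>0$, we have $z\ge v\tau/2-1$, so the particle remains in $B^+$. At time $\tau_1$ this gives $|y-\mathsf c(\tau_1)|\le K^2/4+3K+2$. After the last unit of time, the distance from $\mathsf c(\tau_1)$ is at most $K^2/4+4K+2<K^2/2$. This proves (ii). $\square$

We call one application of Lemma E.1 a *move*. By (i), a move contributes at most
$$r^{-2}|J||B^+|\le CK^2a^d \tag{E.2}$$
to the first integral in (E.1). It contributes at most $a^2$ times this bound to the second.

*Proof of Theorem 4.2.* It suffices to obtain a distance of at most an absolute multiple of $\varepsilon$. Apply Lemma C.1 with $\mu=\bar\rho$, $P'=P$ and a ball $U$ with $\bar\rho(U)\ge1-\varepsilon$. Fix $R_0$, independent of $a$, so that $B(0,R_0)$ contains all the segments $\gamma_j$. Choose $K_1\ge\max(K_0,4/\delta)$ with
$$\sum_{i\ge0}Ce^{-c(K_1+i)}\le\varepsilon,$$
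and put $\lambda_j=a_j/(\delta a)\in[1,1/\delta]$. The construction consists of consecutive rounds, the last of which ends at $\bar t$. In each round every parcel makes one move.

Step 1 (collapse). In round $i=0,\dots,n-1$, parcel $j$ uses $x_0=x_1=c_j$, radius $2^{-i}a_j$ and parameter $K=\lambda_j(K_1+i)$. The duration of a move is then the same for all $j$. The supports are disjoint by Lemma C.1(i).

A particle starting in $B_j$ ends in $B(c_j,2^{-n}a_j)$ with probability at least $1-\varepsilon$. The total duration is at most $Ca^2$. The bounds (E.2) add up to at most
$$C\delta^{-2}\sum_ja_j^d\sum_{i\ge0}(K_1+i)^22^{-id}\le C',$$
where $C'$ is independent of $a$ and $n$.

Step 2 (transport). Take $M=\lceil C_a2^n\rceil$ further rounds. In round $k=0,\dots,M-1$, parcel $j$ moves from $\gamma_j(k/M)$ to $\gamma_j((k+1)/M)$, with radius $2^{-n}a_j$ and $K=\lambda_jn^2$. The constant $C_a$ is chosen so that each displacement is at most $1/32$ of the radius. For large $n$ the supports are disjoint, by Lemma C.1(iii).

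Keep $a$ fixed and let $n\to\infty$. The probability of losing the particle is $O(2^ne^{-cn^2})$, and the duration is $O(2^{-n})$. The bounds (E.2) add up to $O(n^42^{-n(d-1)})$. All three tend to zero, the last because $d\ge2$. Choose $n=n(a)$ so that each is at most $a$.

Step 3 (conclusion). Let $Q$ be the sum over all moves, and put $h_a=h^*(1+\Delta Q)$. The supports are disjoint, so $|h_a/h^*-1|\le\varepsilon$ and $h_a$ is admissible. By (E.1),
$$\mathcal P_1(h_a)\le C,\qquad \mathcal D(h_a)+\mathcal P_2(h_a)\le Ca^2,$$
with $C$ independent of $a$.

Before the first round the sampler is exact. That round starts at time $\bar t-O(a)$, so the law at its start converges to $\bar\rho$ in total variation. By the Markov property, a particle then in $B_j$ ends within $a$ of $z_j$ with probability at least $1-\varepsilon-a$. Lemma C.1(ii) now bounds $\mathsf d(\hat\rho^{\rm sde}[h_a],P)$ by an absolute multiple of $\varepsilon$ for all small $a$. Any sequence of such $a$ tending to zero proves the theorem. $\square$
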